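# Likelihood Ratio Tests for Poisson Graphs without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a log-linear Poisson directed acyclic graph, a chain of three nodes with positive coefficients already produces a count with infinite mean. The existing theory of likelihood ratio tests excludes such graphs. We develop a theory that needs no moment condition. First, for Poisson regression with independent covariates from any law that spans the space, Wilks' theorem holds at Lebesgue-almost every coefficient vector. For an unknown graph on a fixed number of nodes, this gives chi-square inference on the links that are present, at almost all coefficients of arbitrary signs. Second, the hypothesis that a link is absent can lie in the exceptional set. When all edge coefficients are positive and those leaving roots are distinct, we give a necessary and sufficient condition on the weighted graph for the chi-square limit. In a four-node example the nominal 5% test has limiting size 19%. Third, at almost all coefficients of arbitrary signs, the log-likelihood ratio for one absent link or for a broken pathway has limiting tail at most $2e^{-t}$. No bound of this generality can be smaller than $e^{-t}$.

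**Keywords:** Poisson directed acyclic graph, Constrained likelihood ratio test, Wilks' theorem, Infinite Fisher information.

## 1 Introduction

Log-linear Poisson directed acyclic graphs (DAGs) are a basic model for directed relations among counts. Each variable is Poisson given its parents, and its log-rate is linear in them. Unlike the undirected Poisson model of Besag (1974), they allow positive as well as negative dependence. This article concerns tests of links and pathways when positive dependence is present.

Park and Raskutti (2015) proved that Poisson DAGs are identifiable, and Park and Park (2019) gave a high-dimensional learning algorithm. Recent work on learning count graphs includes Deng et al. (2026), Gao et al. (2026) and Song et al. (2026); see Ni (2026) for a review. For testing, Li et al. (2020) introduced constrained likelihood ratio tests in Gaussian DAGs, and Strieder and Drton (2023) inverted likelihood ratio tests to account for an unknown structure. Our starting point is Chen et al. (2025), who formulated the constrained tests for Poisson graphs and gave chi-square and normal limits.

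These limits require light tails, which the model often lacks. In the chain $X_1\to X_2\to X_3$ with positive edge coefficients,
$$
E(X_3\mid X_1)=\exp\{\beta_{03}+(e^{\beta_{23}}-1)e^{\beta_{02}+\beta_{12}X_1}\},
$$
so $EX_3=\infty$ however weak the two edges are. The eigenvalue bound in Assumption 3.3 of Chen et al. then fails, as does the bounded sample assumption of Park and Park. The classical theory of generalized linear models (Haberman, 1977; Fahrmeir and Kaufmann, 1985) assumes that the information matrix is nearly constant around the true parameter. This is usually verified through moment or growth conditions on the covariates.

We remove these conditions and obtain three main results.

1. In Poisson regression, near constancy of the information is automatic outside a small set of coefficients, provided the smallest eigenvalue of the information grows fast enough (Theorem 3.1). Hence Wilks' theorem holds for the present links of almost every Poisson DAG (Theorem 3.2).
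2. For almost every Poisson DAG, the critical value $\log(2/\alpha)$ is asymptotically valid for testing a link or a pathway (Theorems 3.3 and 3.5). No critical value below $\log(1/\alpha)$ has this property (Proposition 4.1).
3. For positive edge coefficients, distinct on the edges leaving roots, we determine exactly which absent links have a chi-square null limit (Theorem 3.4).

The results on graphs are for a fixed number of nodes and fixed coefficients. The regression theorem also allows a growing dimension.

Several ingredients have known origins. Controlling growth outside a small exceptional set is the idea of Borel's lemma in Wiman–Valiron theory (Hayman, 1974), and Lemma A.2 below is a matrix analogue. Without nuisance parameters, the bound $2e^{-t}$ is Chernoff's (1952) inequality. Limits governed by a few extreme covariates are familiar from infinite-variance autoregression (Davis et al., 1992). We also use the consistency argument of Wald (1949) and the convexity argument of Hjort and Pollard (1993).

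Section 2 describes the model and reduces the constrained statistic to regressions. Section 3 states the main results, and Section 4 gives examples. Proofs are in the Appendix.

## 2 Poisson Directed Acyclic Graph

Let $\beta=(\beta_{ij})$ be a coefficient array whose edge set $E(\beta)=\{(i,j):i\ge1,\ \beta_{ij}\ne0\}$ is acyclic. Given its parents $V_j$, the count $X_j$ is Poisson with rate
$$
\lambda_j=\exp\Big(\beta_{0j}+\sum_{i\in V_j}\beta_{ij}X_i\Big),\qquad j=1,\dots,p.
$$
Write $p_\beta$ for the joint mass function and $l(\beta)$ for the log-likelihood of $n$ independent observations. The true array $\beta^0$ is fixed, and $E^0=E(\beta^0)$. "Almost every $\beta^0$" refers to Lebesgue measure on $\mathbb R^{p+|E^0|}$, for each edge set $E^0$. We use the deviance function
$$
D(y,\mu)=y\log(y/\mu)-y+\mu .
$$

For a set $F$ of hypothesized links, let $\mathcal B_F$ consist of the acyclic arrays with $|E(\beta)\setminus F|\le\kappa$. As in the theorems of Chen et al. (2025), we take $\kappa=|E^0\setminus F|$. The constrained log-likelihood ratio for $H_0:\beta_F=b$ is
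$$
lr(F,b)=\sup_{\beta\in\mathcal B_F}l(\beta)-\sup_{\beta\in\mathcal B_F,\ \beta_F=b}l(\beta).
$$
We write $lr_{ij}=lr(\{(i,j)\},0)$. Chen et al. approximate the constraints by a truncated $\ell_1$ function for computation. We study the exact suprema.

**Theorem 2.1 (Selection of the graph).** *For every $\beta^0$ there is $c>0$ such that, almost surely for all large $n$,*
$$
\sup\{l(\beta):E(\beta)\text{ acyclic},\ E(\beta)\not\supseteq E^0\}\le l(\beta^0)-cn .
$$

**Remark 2.1.** The log-likelihood ratio is bounded by a sum of deviances, and a Poisson deviance has mean at most one at every rate. This is why no moments are needed. The proof also shows that $\kappa$ can be estimated. Take the smallest value of $|E(\beta)\setminus F|$ among arrays whose mass function is uniformly within $n^{-1/3}$ of the empirical one. This equals $\kappa$ with probability tending to one, so all results below also hold with this estimate.

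An absent link $(i,j)$ is *testable* if $E^0\cup\{(i,j)\}$ is acyclic. If it is not testable, Theorem 2.1 gives $lr_{ij}=0$ for large $n$. If it is testable, $lr_{ij}$ is eventually the log-likelihood ratio for adding $X_i$ to the Poisson regression of $X_j$ on its true parents.

## 3 Likelihood Ratio Tests for Linkages and Pathways

### 3.1 Poisson regression with arbitrary covariates

Given $v_1,\dots,v_n\in\mathbb R^d$, let $Y_h$ be independent Poisson variables with means $\mu_h=\exp(\beta^Tv_h)$. Put
$$
J=J(\beta)=\sum_h\mu_hv_hv_h^T,\qquad w_h=J^{-1/2}v_h,\qquad r_h=|w_h|,\qquad T=\sum_h(Y_h-\mu_h)w_h .
$$
We say that the *Wilks property* holds at $\beta$ if the following are true as $n\to\infty$.

- The maximum likelihood estimator exists with probability tending to one, and $J^{1/2}(\hat\beta-\beta)=T+o_P(1)$.
- The law of $T$ differs from $N(0,I_d)$ by $o(1)$, uniformly over convex sets.
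- For affine hypotheses that contain $\beta$ and have codimension $k\ge1$, the Kolmogorov distance between twice the log-likelihood ratio and $\chi^2_k$ is uniformly $o(1)$.

For fixed $d$, a sufficient condition (Lemma A.1) is
$$
\sum_h\mu_hr_h^3e^{Mr_h}\to0\qquad\text{for every }M>0. \tag{R}
$$
For random covariates, these statements are conditional on the covariates, and convergence is in probability.

**Theorem 3.1 (Wilks' theorem almost everywhere).**

*(i) Consider any sequence of deterministic designs, with $d=d_n$. Let $Q_n$ be an axis-parallel unit cube on which $J(\beta)\succeq\nu_nI$. If $d^4\log n/\sqrt{\nu_n}\to0$, then the Wilks property holds uniformly on $Q_n$ outside a set whose volume tends to zero.*

*(ii) Let $d$ be fixed, and let $v_1,v_2,\dots$ be independent with any common law that is not concentrated on a proper linear subspace. Then (R) and the Wilks property hold at Lebesgue-almost every $\beta\in\mathbb R^d$.*

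**Remark 3.1.** The idea is clearest for nonnegative covariates. Along the line $\beta+t(1,\dots,1)$, Hölder's inequality gives
$$
-\frac{d}{dt}\operatorname{tr}J^{-1/2}=\frac12\sum_h\mu_h\|v_h\|_1\,v_h^TJ^{-3/2}v_h\ \ge\ \frac12\sum_h\mu_hr_h^3 .
$$
The Lyapunov ratio $\sum_h\mu_hr_h^3$ therefore has integral at most $2\operatorname{tr}J(\beta)^{-1/2}$ over $t\ge0$, however large the covariates are.

### 3.2 Test of graph linkages

Call $\beta^0$ *regular* if (R) holds for the regression of every node on an intercept and its true parents. Let $J_j$ be the information matrix of that regression at node $j$.

**Theorem 3.2 (Links that are present).** *Almost every $\beta^0$ is regular. So is every $\beta^0$ in which the edges entering each node have a common sign.*

*Let $\beta^0$ be regular and let $F\subseteq E^0$ be nonempty. Then*
$$
2\,lr(F,\beta^0_F)\xrightarrow{d}\chi^2_{|F|}.
$$
*The maximizer $\hat\beta$ over $\mathcal B_F$ has edge set $E^0$ with probability tending to one. The vectors $J_j^{1/2}(\hat\beta_{\cdot j}-\beta^0_{\cdot j})$, formed from the intercept and parent coordinates, converge to independent standard normal vectors.*

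An absent link has coefficient exactly zero, so Theorem 3.1 says nothing about the regression that includes it. Regularity of the nuisance coefficients still controls the test.

**Theorem 3.3 (A tail bound for absent links).** *If $\beta^0$ is regular and $(i,j)\notin E^0$, then*
$$
\limsup_{n\to\infty}P(lr_{ij}>t)\le2e^{-t}\qquad\text{for every }t>0 .
$$
*More generally, this bound holds under the null hypothesis when one arbitrary covariate is added to a Poisson regression of fixed dimension that satisfies (R).*

A union bound gives a test for any set of links, including sets that form cycles.

**Corollary 3.1.** *At every regular $\beta^0$, the test that rejects $\beta_F=0$ when $\max_{(i,j)\in F}lr_{ij}>\log(2|F|/\alpha)$ has asymptotic level at most $\alpha$.*

We next determine when the chi-square calibration is correct.

**Assumption 3.1 (Positive graph).** All edge coefficients of $\beta^0$ are positive, and the coefficients of edges leaving roots are pairwise distinct.

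The *depth* $L_v$ of a node $v$ is the number of edges in a longest directed path ending at $v$. If $L_v\ge1$, consider the first edges of all such paths and choose the one with the largest coefficient. Call this coefficient $b_v$, and call the head $a_v$ of this edge the *driver* of $v$. All parents of $a_v$ are roots. For a root, put $b_v=0$.

**Theorem 3.4 (When the chi-square limit holds).** *Suppose Assumption 3.1 holds and $(i,j)$ is an absent testable link. Then $2lr_{ij}\xrightarrow{d}\chi^2_1$ if and only if at least one of the following holds:*

*(a) $L_i\le1$;*

*(b) $L_j>L_i$, or $L_j=L_i$ and $b_j>b_i$;*

*(c) $L_i\ge2$ and some parent of the driver $a_i$ is an ancestor of $j$.*

**Remark 3.2.** In case (a), $X_i$ has all moments. In case (b), observations with very large $\lambda_j$ determine the coefficient so precisely that the extremes of $X_i$ do not matter. In case (c), those extremes occur where $\lambda_j$ is large, so the corresponding responses are nearly normal. Otherwise a single small count can determine the statistic.

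### 3.3 Test of a directed pathway

Let $F=\{(i_1,i_2),\dots,(i_m,i_{m+1})\}$ be a path through distinct nodes. The null hypothesis is that some link of $F$ is absent. The statistic is
$$
lr_F=\sup_{\beta\in\mathcal B_F}l(\beta)-\max_{e\in F}\ \sup_{\beta\in\mathcal B_F,\ \beta_e=0}l(\beta).
$$

**Theorem 3.5 (A tail bound for pathways).** *If $\beta^0$ is regular and $F\not\subseteq E^0$, then $\limsup_nP(lr_F>t)\le2e^{-t}$ for every $t>0$.*

### 3.4 Power analysis

The larger critical value preserves consistency. Heavy tails also make some coefficients estimable with an error smaller than every power of $1/n$. Let $\exp_k$ be the $k$-fold iterated exponential, with $\exp_0(x)=x$, and put
$$
q=q_n=\log n/\log\log n .
$$

**Theorem 3.6 (Consistency and precision).**

*(i) For every $\beta^0$ there is $c>0$ such that, almost surely for large $n$, $lr_{ij}\ge cn$ for all $(i,j)\in E^0$ and $lr_F\ge cn$ for all pathways $F\subseteq E^0$.*

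*(ii) Under Assumption 3.1, if $(i,j)\in E^0$ and $i$ is not a root, the estimator of Theorem 3.2 satisfies*
$$
|\hat\beta_{ij}-\beta^0_{ij}|^{-1}=\exp_{L_j}\big\{(b_j+o_P(1))\,q_n\big\}.
$$

## 4 Examples

**Example 1.** Take the chain $1\to2\to3$ with any positive edge coefficients and any intercepts. Add an isolated node $4$ with mean $\mu$.

**Proposition 4.1.** *Let $Y_1,Y_2,\dots$ be independent Poisson$(\mu)$ variables, and let $N$ be the first index with $Y_N>0$. In Example 1,*
$$
lr_{34}\xrightarrow{d}\Lambda_\mu=(N-1)\mu+D(Y_N,\mu)\,\mathbb I(N=1\text{ or }Y_N<\mu).
$$

Since $P\{(N-1)\mu>t\}\ge e^{-t-\mu}$, any critical value below $\log(1/\alpha)$ fails on an open set of coefficients. Thus Theorem 3.3 is sharp up to the factor two. As $\mu\to0$, the law of $2\Lambda_\mu$ tends to $\chi^2_2$, although only one coefficient is tested. The table gives limiting sizes at nominal level $0.05$, computed from the law of $\Lambda_\mu$.

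| Rejection rule | $\mu=0.05$ | $\mu=1$ | $\mu=2$ |
|---|---|---|---|
| $2lr_{34}>\chi^2_{1,0.95}$ | 0.191 | 0.154 | 0.152 |
| $lr_{34}>\log 40$ | 0.026 | 0.022 | 0.023 |

**Example 2.** Add to Example 1 a positive edge $1\to4$ with $\beta_{14}\ne\beta_{12}$. Condition (c) of Theorem 3.4 now holds, and the chi-square limit is restored.

**Example 3.** Take two disjoint positive chains $1\to2\to3$ and $4\to5\to6$ with $\beta_{12}<\beta_{45}$. Then $2lr_{36}$ converges to $\chi^2_1$, but $2lr_{63}$ does not.

## 5 Conclusion

For almost all coefficients, likelihood inference in a Poisson DAG of fixed size needs no moment assumptions. Present links obey Wilks' theorem. Absent links need not, but tests of single links and of pathways are asymptotically valid with the critical value $\log(2/\alpha)$. We have not treated graphs whose size grows with $n$, the joint statistic for several absent links, or the analogue of Theorem 3.4 with negative coefficients.

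## Appendix

Constants $c,C>0$ may change from line to line. Results for deterministic designs are applied to random designs by conditioning and passing to almost surely convergent subsequences. In a DAG we condition on non-descendants of $j$. The observations of $X_j$ are then independent Poisson variables.

### Analytical details

In the notation of Section 3.1, $\sum_h\mu_hw_hw_h^T=I$. Hence $\mu_hr_h^2\le1$ and $\sum_h\mu_hr_h^2=E|T|^2=d$. With an added covariate $z_h$, put $\delta_h=u^Tw_h+\theta z_h$. The log-likelihood ratio against the true parameter is the concave function
$$
\mathcal L(u,\theta)=\sum_h\{Y_h\delta_h-\mu_h(e^{\delta_h}-1)\}.
$$
The statistic for the added covariate is $lr=\sup\mathcal L-\sup_u\mathcal L(u,0)$. Taylor's formula gives
$$
\big|\mathcal L(u,0)-u^TT+\tfrac12|u|^2\big|\le\tfrac16\sum_h\mu_h|u^Tw_h|^3e^{|u^Tw_h|}. \tag{A.1}
$$

**Lemma A.1.** *Suppose $M_n/\sqrt d\to\infty$, $d^{1/4}\sum_h\mu_hr_h^3\to0$, and*
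$$
\varepsilon_n=\sup_{|u|\le M_n}\sum_h\mu_h|u^Tw_h|^3e^{|u^Tw_h|}\to0 .
$$
*Then the Wilks property holds. For fixed $d$, condition (R) suffices, and $\max_hr_h\to0$ implies (R).*

*Proof.* With probability tending to one, $|T|\le M_n/2$. Let $\Pi$ be the projection onto a subspace. By (A.1), the values of $\mathcal L(\cdot,0)$ on the sphere of radius $\sqrt{\varepsilon_n}$ about $\Pi T$ in that subspace are smaller than $\mathcal L(\Pi T,0)$. By concavity, the maximizer over the subspace lies inside this sphere, and the maximum is $|\Pi T|^2/2+O(\varepsilon_n)$. Twice the log-likelihood ratio is therefore $|(I-\Pi)T|^2+O(\varepsilon_n)$.

Bentkus (2005) proved that a sum of independent centered vectors $\xi_k$ with total covariance $I_d$ differs from $N(0,I_d)$ on convex sets by at most $Cd^{1/4}\sum_kE|\xi_k|^3$. Split each $Y_h$ into $m$ independent Poisson$(\mu_h/m)$ parts and let $m\to\infty$. The bound for $T$ becomes $Cd^{1/4}\sum_h\mu_hr_h^3$. The $\chi^2_k$ distribution functions are uniformly equicontinuous in $k\ge1$, so the first assertion follows.

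Under (R), let $M_n\to\infty$ slowly. The last assertion follows from $\sum_h\mu_hr_h^2=d$. ∎

Call $\beta$ *$K$-stable* if $J(\beta)$ is nonsingular and
$$
\mu_hr_h^2(e^{Kr_h}-1)\le1\qquad\text{for all }h .
$$
Suppose $\beta$ is $K$-stable, $n\ge2$, $K\ge2(M+1)$ and $\rho=6\log n/K$. Then
$$
\sum_{h:\,r_h>\rho}\mu_hr_h^3e^{Mr_h}\le\sum_{h:\,r_h>\rho}2e^{-(K-M-1)r_h}\le2n^{-2}. \tag{A.2}
$$

**Lemma A.2 (Most coefficients are stable).** *For any design, any $K,\nu>0$ and any axis-parallel unit cube $Q$,*
$$
\operatorname{vol}\{\beta\in Q:\ J(\beta)\succeq\nu I,\ \beta\text{ is not }K\text{-stable}\}\le18\,d^{5/2}K/\sqrt\nu .
$$

*Proof.* For each of the $2d$ signed coordinate vectors $e$, define
$$
A_e(\beta)=\nu I+\sum_{h:\ e^Tv_h=\|v_h\|_\infty}\mu_hv_hv_h^T,\qquad f_e(\beta)=\operatorname{tr}A_e(\beta)^{-1/2}.
$$
The matrix $A_e$ is nondecreasing in direction $e$. So $f_e$ is nonincreasing in that direction, and it takes values in $(0,d/\sqrt\nu]$.

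Let $\beta$ belong to the set in question, and let $h$ violate stability. Write $v=v_h$ and choose $e$ with $e^Tv=\|v\|_\infty$. Put $A=A_e(\beta)$ and $\sigma^2=v^TA^{-1}v$. Since $A\preceq2J$, we have $r_h\le\sqrt2\sigma$. Let $s=\sqrt2K\sigma/\|v\|_\infty$. Then
$$
\mu_h(e^{s\|v\|_\infty}-1)\ge\mu_h(e^{Kr_h}-1)>r_h^{-2}\ge\frac1{2\sigma^2},
$$
and hence $A_e(\beta+se)\succeq A'=A+vv^T/(2\sigma^2)$.

For $x\ge0$, the Sherman–Morrison formula gives
$$
\operatorname{tr}(A+xI)^{-1}-\operatorname{tr}(A'+xI)^{-1}=\frac{v^T(A+xI)^{-2}v}{2\sigma^2+v^T(A+xI)^{-1}v}\ge\frac{v^T(A+xI)^{-2}v}{3\sigma^2}.
$$
Integration against $\pi^{-1}x^{-1/2}dx$ sends $(a+x)^{-1}$ to $a^{-1/2}$ and $(a+x)^{-2}$ to $a^{-3/2}/2$. Hölder's inequality in an eigenbasis of $A$ gives $\sigma^3\le|v|\,v^TA^{-3/2}v$. Therefore
$$
f_e(\beta)-f_e(\beta+se)\ge\frac{v^TA^{-3/2}v}{6\sigma^2}\ge\frac{\sigma}{6|v|}>\tau s,\qquad\text{where }\tau=\frac1{9K\sqrt d}.
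$$

Now apply the rising sun lemma. For a continuous nonincreasing function $f$ on the line, the set of $t$ such that $f(t)-f(t+s)>\tau s$ for some $s>0$ has length at most $(\sup f-\inf f)/\tau$. On each line parallel to $e$, this is at most $9d^{3/2}K/\sqrt\nu$. Fubini's theorem and a sum over $e$ finish the proof. ∎

**Lemma A.3 (Dominant observations).** *Consider a sequence of data sets with $d$ fixed, $\max_hr_h\to0$, $T$ bounded and $z_h\ge0$. Fix $N,y\ge1$ and $\mu>0$. Suppose that $\mu_1=\dots=\mu_N=\mu$, $Y_1=\dots=Y_{N-1}=0$, $Y_N=y$, and*
$$
z_h/z_N\to\infty\quad(h<N),\qquad\sum_{h>N}(1+Y_h+\mu_h)\,z_h/z_N\to0 .
$$
*Then $lr\to(N-1)\mu+D(y,\mu)\,\mathbb I(N=1\text{ or }y<\mu)$.*

*Proof.* Put $\phi=\theta z_N$. Uniformly on bounded sets of $(u,\phi)$,
$$
\mathcal L=u^TT-\tfrac12|u|^2+y\phi-\mu(e^\phi-1)+\sum_{h<N}\mu e^{u^Tw_h}(1-e^{\phi z_h/z_N})+o(1).
$$
The last sum is at most $(N-1)\mu+o(1)$. The terms before it tend to $-\infty$ as $|(u,\phi)|\to\infty$. By concavity, the supremum is therefore attained in a fixed bounded set.

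For fixed $\phi<0$, the last sum tends to $(N-1)\mu$. If $N\ge2$, it tends to $-\infty$ uniformly on $\phi\ge\varepsilon$, for each $\varepsilon>0$. So $lr$ converges to $(N-1)\mu$ plus the supremum of $y\phi-\mu(e^\phi-1)$. This supremum is over all $\phi$ if $N=1$, and over $\phi\le0$ otherwise. ∎

The next two lemmas use Assumption 3.1, and we drop the superscript from $\beta^0$. For a non-root $v$, let $S_v=\sum_{k\in V_{a_v}}\beta_{ka_v}X_k$. It is at least $b_v$ times one root and at most $b_v$ times the sum of all roots. Poisson tails thus give $\log P(S_v\ge s)\sim-(s/b_v)\log s$. In particular,
$$
P(S_v\ge xq)=n^{-x/b_v+o(1)}\qquad(x>0). \tag{A.3}
$$

Call an observation *typical* if its roots sum to at most $(1+\eta_n)q$ and
$$
|X_k-\lambda_k|\le C\big(\sqrt{\lambda_k\log n}+\log n\big)\qquad\text{for all }k .
$$
By Poisson tail bounds, we can choose $C$ and $\eta_n\to0$ so that $nP(\text{not typical})\to0$. All $n$ observations are then typical with probability tending to one. The same holds for one observation conditioned on an event of probability at least $1/n$. A typical observation has $S_v\le(1+\eta_n)b_vq$.

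**Lemma A.4 (Size of the counts).** *For large $n$, every typical observation satisfies $\max(X_k,\lambda_k)\le\exp_{L_k}(Cq)$ for all $k$. If $L_v\ge2$, there are constants $c_v$ and $\varepsilon>0$ such that, with $s=\max\{S_v,(b_v-\varepsilon)q\}$,*
$$
\max(X_v,\lambda_v)\le\exp_{L_v}(s+c_v+e^{-\varepsilon q}),
$$
$$
\min(X_v,\lambda_v)\ge\exp_{L_v}(s+c_v-e^{-\varepsilon q})\qquad\text{if }s=S_v .
$$

*Proof.* The first bound follows by induction on the depth, since $\log n=e^{o(q)}$.

Call a node *critical* if it lies on a longest path ending at $v$. A parent of a critical node of depth $k$ is either critical of depth $k-1$ or has depth at most $k-2$. Write $a=a_v$. By Assumption 3.1, we can choose $\varepsilon<b_v/8$ so that every other critical node of depth one has all incoming coefficients at most $b_v-4\varepsilon$.

Those other nodes and all roots have values $O(e^{s-2\varepsilon q})$. Also $X_a\le e^{\beta_{0a}+s}\{1+O(e^{-2\varepsilon q})\}$, with a matching lower bound if $s=S_v$. Let $\gamma$ be the largest coefficient from $a$ to a critical node of depth two, and put $c_v=\beta_{0a}+\log\gamma$. Then, for $k=2$, the largest count and the largest rate among critical nodes of depth $k$ are at most
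$$
\exp_k\{s+c_v+O(e^{-2\varepsilon q})\},
$$
again with a matching lower bound if $s=S_v$.

This statement passes from $k-1$ to $k\ge3$. Parents of depth at most $k-2$ contribute $O(\exp_{k-2}(Cq))$ to a log-rate, which is negligible. Multiplying $\exp_{k-1}(x)$ by a constant changes $x$ by only $O(e^{-x})$. At depth $L_v$, the only critical node is $v$. ∎

Let $i$ be a non-descendant of $j$, possibly a parent. Regress $X_j$ on an intercept and the variables in $V_j\cup\{i\}$, and let $J$ be the information at the true parameter. Define
$$
\bar\theta=\sup\{|\xi_i|:\xi^TJ\xi\le1\}=\{(J^{-1})_{ii}\}^{1/2}.
$$

**Lemma A.5 (Information about one coefficient).** *Suppose $i$ is not a root. Let $A_n$ be an event determined by the roots, with $nP(A_n)\to\infty$. Suppose that, with conditional probability tending to one given $A_n$,*
$$
\sum_{k\in V_j}X_k\le B_n,\qquad\lambda_j\ge m_n,\qquad\lambda_i\ge\zeta_n,
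$$
*where the bounds are positive and deterministic and $B_n\to\infty$. Then $\bar\theta=O_P\{B_n^{2p}(m_n\zeta_n)^{-1/2}\}$.*

*Proof.* All rates exceed a positive constant. Hence there are $a,\pi_0>0$ such that a Poisson variable with any possible rate $\lambda$ lies at distance at least $a\sqrt\lambda$ from any given number, with probability at least $\pi_0$.

Take a topological order with the roots first, and let $k_1,\dots,k_\ell$ be the parents of $j$ that follow $i$. For a vector $\xi$ with $\xi_i\ne0$, put $\sigma_0=|\xi_i|\sqrt{\zeta_n}$ and $\sigma_t=|\xi_{k_t}|$. Choose $t$ maximizing $\sigma_tB_n^{2t}$. Then $\sigma_t\ge\sigma_0B_n^{-2p}$. When the parents sum to at most $B_n$, the terms of $\xi^Tv$ after the chosen node total at most $\sigma_t/B_n$ in absolute value.

Condition on the variables preceding the chosen node and use the first paragraph. Uniformly in $\xi$,
$$
P\big(|\xi^Tv|\ge c\sigma_0B_n^{-2p}\mid A_n\big)\ge\pi_0-o(1).
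$$
The sets $\{v:|\xi^Tv|\ge x\}$ form a Vapnik–Chervonenkis class, and the number of observations in $A_n$ diverges in probability. The distribution-free uniform law of large numbers therefore applies. With probability tending to one, every $\xi$ has an observation $h$ with $\mu_h\ge m_n$ and $|\xi^Tv_h|\ge c\sigma_0B_n^{-2p}$. Since $\mu_h(\xi^Tv_h)^2\le\xi^TJ\xi$, the bound follows. ∎

### Technical proofs

**Proof of Theorem 2.1 and Remark 2.1.** Write $p_0=p_{\beta^0}$. We first recall why $p_0$ determines $\beta^0$ (see also Park and Park, 2019). The second difference of $\log\{p_\beta(x)\prod_kx_k!\}$ in $x_j$ is
$$
-\sum_k\lambda_k(x)(e^{\beta_{jk}}-1)^2,
$$
which vanishes exactly when $j$ is a sink. The conditional law of a sink determines its coefficients. Remove the sink and repeat.

Fix an acyclic $E\not\supseteq E^0$. We claim that no sequence $\beta_n$ supported on $E$ has $p_{\beta_n}\to p_0$ pointwise. Otherwise, by Scheffé's lemma, the conditional probabilities of $X_j=0$ given the parents of $j$ in $E$ would converge to numbers in $(0,1)$. Evaluating at the zero vector and the unit vectors shows that $\beta_n$ converges. Its limit must be $\beta^0$, which is impossible. So these models stay at a positive uniform distance from $p_0$. The empirical mass function is within $O_P(n^{-1/2})$ of $p_0$ in $\ell_2$, and Remark 2.1 follows.

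Now put $f_\beta=\log(p_\beta/p_0)$ and $g(x)=\sum_jD(x_j,\lambda^0_j(x))$. Then $f_\beta\le g$. Also $Eg\le p$, because $D(y,\mu)\le(y-\mu)^2/\mu$. Almost surely, the empirical measure $P_n$ converges pointwise and $P_ng\to Eg$.

On this event, suppose that $P_nf_{\beta_n}\ge-o(1)$ along a subsequence, with $\beta_n$ supported on $E$. Pass to a further subsequence on which $p_{\beta_n}$ converges pointwise to a subprobability $\tilde p$. Fatou's lemma for $g-f_{\beta_n}$ gives $E\log(\tilde p/p_0)\ge0$. Jensen's inequality then forces $\tilde p=p_0$, contrary to the claim. The same argument applied to $Ef_\beta$ and to pointwise limits shows that $E\log(\tilde p/p_0)$ is at most a fixed negative constant over all such limits $\tilde p$. There are finitely many sets $E$, so the theorem follows. ∎

**Proof of Theorem 3.1.** (i) Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega^4d^4\log n/\sqrt{\nu_n}\to0$. Put $M=\omega\sqrt d$ and $K=\omega M^3\log n$, so that $\rho=6/(\omega M^3)$. By Lemma A.2, the points of $Q_n$ that are not $K$-stable have volume tending to zero.

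At every stable point, (A.2) and $d\le n$ give
$$
\varepsilon_n\le M^3\rho e^{M\rho}+2M^3n^{-2}\to0,\qquad d^{1/4}\sum_h\mu_hr_h^3\le d^{1/4}(d\rho+2n^{-2})\to0 .
$$
Lemma A.1 applies uniformly.

(ii) Fix a unit cube $Q$, and choose $R$ such that $E\{vv^T\mathbb I(|v|\le R)\}$ is positive definite. By Chebyshev's inequality, a sample of size $m$ has $J(\beta)\succeq cmI$ throughout $Q$ with probability at least $1-C/m$.

Let $g_m(\beta)$ be the probability that $\beta$ is not $m^{1/4}$-stable for such a sample. Lemma A.2 gives $\int_Qg_m\le Cm^{-1/4}$. These bounds are summable over $m=2^k$, so $g_{2^k}(\beta)\to0$ for almost every $\beta\in Q$.

Let $m=2^k\le n<2m$. The first $m$ and the last $m$ observations cover the sample, and adding observations can only decrease each $r_h$. So $\beta$ is $m^{1/4}$-stable for the whole sample with probability at least $1-2g_m(\beta)$. By (A.2), the sum in (R) is then at most $d\rho e^{M\rho}+2n^{-2}$, with $\rho\to0$. Countably many cubes cover $\mathbb R^d$. ∎

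**Proof of Theorem 3.2.** The law of the parents of $j$ has full lattice support and does not depend on $\beta^0_{\cdot j}$. Theorem 3.1(ii) and Fubini's theorem show that almost every $\beta^0$ is regular.

With probability tending to one, $J_j\succeq cnI$, and so $r_h\le C|v_h|/\sqrt n$. If all edges entering $j$ are negative, then $\mu_h\le Ce^{-c|v_h|}$, and the sum in (R) is $O(n^{-1/2})$. If all are positive, then $|v_h|$ is bounded where $\mu_h\le M$, and $r_h\le M^{-1/2}$ elsewhere. Hence $\max_hr_h\to0$ in probability.

By Theorem 2.1, both suprema in $lr(F,\beta^0_F)$ may eventually be taken over arrays supported on $E^0$. The problem then splits into one regression per node. In a topological order, Lemma A.1 gives the conditional limit at each node given all earlier columns of the data. These limit laws are nonrandom. Successive conditioning of characteristic functions therefore gives asymptotic independence, and the stated limits follow. ∎

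**Proof of Theorem 3.3.** By Section 2, it suffices to treat deterministic designs satisfying (R), with arbitrary real $z_h$. Define $lr^+$ as $lr$, but with $\theta\ge0$. We show that $\limsup P(lr^+>t)\le e^{-t}$. Replacing $z$ by $-z$ handles the other side. Fix $0<s'<s<t$.

*Step 1: a deterministic curve of alternatives.* For $\theta\ge0$, let $u_\theta$ minimize $\sum_h\mu_h(e^{\delta_h}-1-\delta_h)$. This function is strictly convex and coercive in $u$, so $u_\theta$ is unique and continuous in $\theta$. Write
$$
\delta_h^*=u_\theta^Tw_h+\theta z_h,\qquad m_h^*=\mu_he^{\delta_h^*},\qquad D_\theta=\sum_hD(m_h^*,\mu_h),\qquad\mathcal L_\theta=\mathcal L(u_\theta,\theta).
$$
Then $D_0=0$, and
$$
\sum_h(m_h^*-\mu_h)w_h=0,\qquad Ee^{\mathcal L_\theta}=1,\qquad\mathcal L_\theta-D_\theta=\sum_h(Y_h-m_h^*)\delta_h^*. \tag{A.4}
$$
All estimates in Steps 2 and 3 are uniform over $\theta>0$ with $D_\theta\le s$.

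*Step 2: the curve preserves the nuisance information.* By (R), we can choose $\varepsilon=\varepsilon_n\to0$ so slowly that $\sum_{r_h>\varepsilon^2}\mu_hr_h^2e^{Mr_h}\to0$ for every $M$. Let
$$
G=\{h:\ r_h\le\varepsilon^2,\ |\delta_h^*|\le\varepsilon\}.
$$
If $|\delta^*_h|>\varepsilon$, then $D(m_h^*,\mu_h)\ge\mu_h\varepsilon^2/3$. So these indices have total mean $\sum\mu_h\le3s/\varepsilon^2$. Consequently
$$
\sum_{h\notin G}\mu_hr_h^2e^{Mr_h}\to0\ \text{ for every }M,\qquad H=\sum_{h\in G}m_h^*w_hw_h^T\to I .
$$

For $m\ge0$ and real $x$, convex duality gives
$$
mx-\mu(e^x-1)\le D(m,\mu). \tag{A.5}
$$
Taking $m=m_h^*$ and $x=\pm Mr_h$, we obtain
$$
M\sum_{h\notin G}|m_h^*-\mu_h|r_h\le s+M^2\sum_{h\notin G}\mu_hr_h^2e^{Mr_h}=s+o(1).
$$
As $M$ is arbitrary, $\sum_{h\notin G}|m_h^*-\mu_h|r_h\to0$. Now $m_h^*\delta_h^*=m_h^*-\mu_h+D(m_h^*,\mu_h)$, so (A.4) yields
$$
b:=\sum_{h\in G}m_h^*\delta_h^*w_h=-\sum_{h\notin G}(m_h^*-\mu_h)w_h+O(\varepsilon^2s)\to0 .
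$$

*Step 3: a global bound on the likelihood.* Work on the event $|T|\le C_0$, and put $a=H^{-1}T$. Define $m_h=m_h^*(1+a^Tw_h)$ for $h\in G$, and $m_h=m_h^*$ otherwise. For large $n$ these numbers are positive, and $\sum_h(Y_h-m_h)w_h=0$. Moreover,
$$
\sum_hD(m_h,\mu_h)=D_\theta+a^Tb+\sum_hD(m_h,m_h^*)=D_\theta+\tfrac12|T|^2+o(1).
$$
By (A.5), for every $(u,\theta')$,
$$
\mathcal L(u,\theta')\le\sum_hD(m_h,\mu_h)+\theta'\sum_h(Y_h-m_h)z_h .
$$
Also $\theta\sum_h(Y_h-m_h)z_h=\sum_h(Y_h-m_h)\delta_h^*=\mathcal L_\theta-D_\theta-a^Tb$. By (A.1), $\sup_u\mathcal L(u,0)\ge|T|^2/2-o(1)$. Combining these facts,
$$
\mathcal L(u,\theta')-\sup_{u'}\mathcal L(u',0)\le s+o(1)+\frac{\theta'}{\theta}\big(\mathcal L_\theta-D_\theta-a^Tb\big). \tag{A.6}
$$

*Step 4: conclusion.* Suppose $D_\theta=s$ for some $\theta>0$. If $\mathcal L_\theta\le s'$, the bracket in (A.6) is negative for large $n$, and then $lr^+\le t$. Markov's inequality gives $P(\mathcal L_\theta>s')\le e^{-s'}$.

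Otherwise $D_\theta<s$ for all $\theta$. Since $P(\mathcal L_k>\sqrt k)\le e^{-\sqrt k}$, almost surely $\limsup_k\mathcal L_k/k\le0$. Letting $\theta=k\to\infty$ in (A.6) gives $lr^+\le s+o(1)\le t$.

In both cases $\limsup P(lr^+>t)\le d/C_0^2+e^{-s'}$. Let $C_0\to\infty$ and $s'\uparrow t$. ∎

**Proof of Theorem 3.4.** Write $z_h$, $Y_h$ and $\mu_h$ for the values of $X_i$, $X_j$ and $\lambda_j$ in observation $h$.

*Sufficiency.* By Lemma A.1, it is enough to show that $\max_hr_h\to0$ in the regression that includes $X_i$. If $\mu_h>M$, then $r_h\le M^{-1/2}$. If $\mu_h\le M$, the parent values are bounded. Moreover, $r_h=\sup\{|\xi^Tv_h|:\xi^TJ\xi\le1\}$, and $J\succeq cnI$ with probability tending to one. So it suffices to prove, for each $M$, that
$$
\bar\theta\,Z_M\xrightarrow{P}0,\qquad\text{where }Z_M=\max\{z_h:\mu_h\le M\}. \tag{A.7}
$$

*Case (a).* Here $EX_i^2<\infty$, so $Z_M=o_P(\sqrt n)$, while $\bar\theta=O_P(n^{-1/2})$. From now on assume $L_i\ge2$.

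*Case (b).* Put $L=L_j$, and choose $b'<b''<b_j$ sufficiently close to $b_j$. By Lemma A.4, $Z_M\le\exp_L(b'q)$ with probability tending to one. Take $A_n=\{S_j\ge b''q\}$, so that $nP(A_n)\to\infty$ by (A.3). Lemma A.5 applies with
$$
B_n=\exp_{L-1}(Cq),\qquad m_n=\exp_L(b''q+c_j-1),\qquad\zeta_n=e^{\beta_{0i}} .
$$
Both $\log B_n$ and $\log\exp_L(b'q)$ are $o(\log m_n)$, and (A.7) follows.

*Case (c).* Put $L=L_i$ and $S=S_i$. Fix a parent $k$ of $a_i$ and an integer $\ell$ with $\ell\beta_{ka_i}\ge b_i+3$. Let $x$ be a vector of values of the parents of $a_i$ with $S(x)\ge s$, where $s$ is large. Its largest coordinate is at least $cs$. Form $x'$ by subtracting one from that coordinate and adding $\ell$ to coordinate $k$. This map is at most $p$-to-one, and the Poisson mass function gives
$$
S(x')\ge S(x)+3,\qquad P(x)\le Cs^{-1}(x_k+\ell)^\ell P(x'). \tag{A.8}
$$
It follows that, for some $\eta>0$ and every parent $k$ of $a_i$,
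$$
P(X_k\le s^\eta\mid S\ge s)\to0\qquad(s\to\infty). \tag{A.9}
$$

Now choose $k$ to be an ancestor of $j$. Along a path from $k$ to $j$, a count at least $x_k$ gives the next node a rate at least $ce^{cx_k}$. That node's count is then at least $x_k$, except with probability at most $Ce^{-cx_k}$. Hence $P(\lambda_j\le M\mid x)\le Ce^{-cx_k}$. Summing (A.8) with this weight gives
$$
P(S>s,\ \lambda_j\le M)\le Cs^{-1}P(S>s+3). \tag{A.10}
$$

Choose $s_n$ with $P(S>s_n)\le\sqrt q/n\le P(S\ge s_n)$. By (A.3), $s_n\sim b_iq$. By (A.10), with probability tending to one, every observation with $\mu_h\le M$ has $S\le s_n-3$. Lemma A.4 then gives
$$
Z_M\le\exp_L(s_n+c_i-2).
$$
Take $A_n=\{S\ge s_n\}$ and $\zeta_n=\exp_L(s_n+c_i-1)$. Since $\exp_L(x+1)\ge\exp_L(x)^e$ for $L\ge2$ and $x\ge0$, we have $Z_M/\sqrt{\zeta_n}\to0$ in probability.

It remains to choose $B_n$ and $m_n$. Given $A_n$, the parents of $a_i$ lie in $[cq^\eta,2q]$ with probability tending to one, by (A.9). By induction, a descendant whose longest path from these roots has $t$ edges lies between $\exp_t(cq^\eta)$ and $\exp_t(Cq)$ with probability tending to one. All other nodes are independent of $A_n$, and so are bounded in probability.

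Let $t\ge0$ be the greatest length of a path from a parent of $a_i$ to a parent of $j$. We may take $B_n=\exp_t(Cq)$ and $\log m_n=c\exp_t(cq^\eta)$. Then $\log B_n=\exp_t(\log Cq)=o(\log m_n)$. Lemma A.5 gives $\bar\theta=o_P(\zeta_n^{-1/2})$, which proves (A.7).

*Necessity.* Suppose (a), (b) and (c) all fail, and again put $L=L_i\ge2$ and $S=S_i$. Equality $b_i=b_j$ would mean that the two defining edges coincide, which implies (c). Thus either $L_j<L$, or $L_j=L$ and $b_j<b_i$. By Lemma A.4, there is $b'\in(0,b_i)$ such that typical observations have $\max(Y_h,\mu_h)\le\exp_L(b'q)$.

The variable $S$ has $O(k^p)$ possible values in $[k,k+1]$. For large integers $k$, this interval therefore contains an interval $[s-g,s)$ of length $g=k^{-p-1}$ with no possible value of $S$. Consider the sample sizes $n=\lfloor1/P(S\ge s)\rfloor$, for which $s\sim b_iq$. With probability tending to $e^{-1}$, exactly one observation has $S\ge s$ and all others have $S<s-g$. Label that observation $1$.

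No parent of $a_i$ is an ancestor of $j$, and none equals $j$ because the link is testable. So $(X_j,X_{V_j})$ is independent of $S$. With probability bounded away from zero, observation $1$ therefore also has $X_{V_j}=0$ and $Y_1=1$.

Put $x=s+c_i-2g/3$. When all observations are typical, Lemma A.4 gives $z_1\ge\exp_L(x+g/3)$ and $z_h\le\exp_L(x)$ for $h>1$. Hence
$$
\log(z_1/z_h)\ge\tfrac g3\exp_{L-1}(x)\qquad(h>1).
$$
On the other hand,
$$
\log\sum_h(1+Y_h+\mu_h)\le\log(3n)+\exp_{L-1}(b'q)=o\{g\exp_{L-1}(x)\},
$$
because $\exp_{L-1}(x)/\exp_{L-1}(b'q)\ge e^{x-b'q}$ and $1/g$ is polynomial in $q$.

The regression on the true parents has $\max_hr_h\to0$, by the proof of Theorem 3.2, and $T=O_P(1)$. Lemma A.3 applies with $N=1$. Along these sample sizes, $lr_{ij}\to D(1,e^{\beta_{0j}})$ on events whose probabilities are bounded away from zero. This excludes convergence to any continuous law. ∎

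**Proof of Theorem 3.5.** By Theorem 2.1, eventually only arrays with $E^0\subseteq E(\beta)\subseteq E^0\cup F$ matter. If $E^0\cup F$ has a cycle, each such acyclic array omits a link of $F$, so $lr_F=0$.

Otherwise choose $(i,j)\in F\setminus E^0$. It is the only link of $F$ entering $j$. The likelihood splits over nodes, so $lr_F$ is at most the statistic for adding $X_i$ to the true regression at $j$. Apply Theorem 3.3. ∎

**Proof of Theorem 3.6.** In part (i), $\beta^0$ belongs to $\mathcal B_F$, and every null array omits a true edge. Theorem 2.1 applies.

For part (ii), Lemma A.1 gives $(\hat\beta_{ij}-\beta^0_{ij})/\bar\theta\xrightarrow{d}N(0,1)$. Since $i$ is not a root, $L_j\ge2$. Apply Lemma A.5 with the choices made in case (b) above. For every $b'<b_j$, it gives $1/\bar\theta\ge\exp_{L_j}(b'q)$ with probability tending to one. Conversely, Lemma A.4 gives
$$
\bar\theta^{-2}\le J_{ii}=\sum_h\mu_hz_h^2\le\exp_{L_j}\{(b_j+o(1))q\}
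$$
with probability tending to one. ∎

**Proof of Proposition 4.1.** Let $m$ be the largest integer with $nP(X_1\ge m)\ge q$. Then $m\sim q$. Since $P(X_1\ge m)\le CmP(X_1\ge m+1)$, the group of observations with $X_1\ge m$ has size $O_P(q^2)$. Its size also diverges in probability.

Put $\lambda=\exp(\beta_{02}+\beta_{12}m)$, which exceeds every power of $\log n$. Given the values of $X_1$, the values of $X_2$ in the group are independent Poisson variables with means at least $\lambda$. Any two differ by less than $\lambda^{1/4}$ with probability $O(\lambda^{-1/4})$. So, with probability tending to one, all are separated by at least $\lambda^{1/4}$.

Typical observations in the group have $X_2\ge(1-o(1))\lambda$ and $\log X_3=\beta_{03}+\beta_{23}X_2+o(1)$. Typical observations outside it have $X_2\le(e^{-\beta_{12}}+o(1))\lambda$. Hence the group holds the largest values of $X_3$, and each of these exceeds the next by a factor of at least $n^2$.

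Order the observations by decreasing $X_3$. The values of $X_4$ remain independent Poisson$(\mu)$ variables. The index $N$ of the first positive one is bounded in probability, as is its value. Since $\sum_h(1+Y_h+\mu)=O_P(n)$ and $r_h=(n\mu)^{-1/2}$, Lemma A.3 gives the stated limit. ∎
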